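# The Minimax Cost of Indirect Comparison in Learning Individualized Treatment Rules from Studies with Partially Overlapping Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) often has to choose among treatments that no single trial has compared. In classical network meta-analysis, such an indirect comparison costs a constant factor in variance. We show that for ITRs it can cost a power of the sample size, and that the power depends on the diameter $L$ of the trial network. Suppose that each trial has about $n$ patients, that the densities of the $p$ covariates are unknown and bounded above and below, and that treatment contrasts have smoothness $s$. The minimax regret has order $n^{-1/2}$ if $L=1$ or $s\ge p/2$. Otherwise, the regret $n^{-\alpha}$ is attainable, where
$$\alpha=\frac{s(L-1)+\min(s,1)}{p(L-1)+2\min(s,1)}.$$
We prove that this exponent is optimal for every network when $s\le2$, and for every smoothness when the trials share a common comparator. In the remaining cases we bracket the optimal exponent. For $0<s\le1$ we also determine it for arbitrary trial sizes. The attaining method matches patients along chains of trials and selects a rule by a tournament. Without a smoothness bound, uniformly consistent learning is possible if and only if every two treatments have been compared directly.

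## 1 Introduction

Patients with major depressive disorder differ widely in their response to medication, and the evidence needed to choose a drug is spread over many trials. For example, EMBARC compared sertraline with placebo (Trivedi et al., 2016), while iSPOT-D compared sertraline with venlafaxine XR (Williams et al., 2011). A clinician must nevertheless make one choice among all three options. The two trials also enrolled different patients: in the samples analyzed by Bian et al. (2026), mean baseline scores on one depression inventory were 18.2 and 14.4.

When one randomized trial contains every option, the problem is well understood. Outcome weighting yields an ITR without an outcome model (Zhao et al., 2012). Over a Vapnik–Chervonenkis (VC) class of rules, regret of order $n^{-1/2}$ is attainable with no smoothness assumption (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

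For average effects, incomplete networks are handled by indirect comparison (Bucher et al., 1997; Lumley, 2002). Variances add along a chain of trials, as resistances do in a circuit (Rücker, 2012), and differences between populations are addressed by weighting or regression (Phillippo et al., 2018). For ITRs, Shen et al. (2026) developed a Bayesian network meta-analysis. Bian et al. (2026) fused the signs of the decision functions of two trials with a common comparator. They bounded the excess risk of each two-arm rule with the external rule held fixed, and named larger networks and distribution shift as directions for further work. These results leave open how well any method can choose among all the treatments.

In this paper, we study the minimax regret for that problem. We find that indirect comparison and unknown population differences, each harmless alone, together change the rate. When contrasts are rough, two treatments can be compared only where patients from every trial of a connecting chain have nearly equal covariates. Each extra link makes such coincidences rarer. We give a method that uses these coincidences, and lower bounds that apply to all methods.

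Our analysis builds on work on functional estimation with irregular designs. Matching close pairs, and correlating the design with the regression function in a least favorable prior, appear in Robins et al. (2008, 2009). Gao and Han (2020) discard poorly matched pairs to estimate heterogeneous effects. Dobriban et al. (2026) and Aronow and Lopatto (2026) introduced the two-scale interpolation correction that we use for $s>1$. Aronow and Lopatto also proved a matching lower bound for variance estimation, and we borrow their device of writing interpolation coefficients as mixtures of products. Our exponents for $L=2$ are counterparts of these pair-matching rates. What is new here is the dependence on the network, the lower-bound construction for chains of three or more trials, and the treatment of regret when each comparison carries its own unknown weighting.

Section 2 describes the model and the method, Section 3 states the results, Section 4 interprets them, and Section 5 discusses limitations. All proofs are in the appendices.

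## 2 Methods

### 2.1 Notation and Objective

Let $\mathcal A$ be a finite set of treatments. Study $j=1,\dots,J$ has arms $\mathcal A_j\subset\mathcal A$, with $|\mathcal A_j|\ge2$. It records $n_j\ge1$ independent copies of $(X,T,R)$, the covariates, treatment and outcome. Larger outcomes are better.

A *chain* from $a$ to $b$ is a sequence of distinct studies $j_1,\dots,j_\ell$ together with treatments $a=c_0,\dots,c_\ell=b$ such that $c_{t-1},c_t\in\mathcal A_{j_t}$. We assume that every two treatments are joined by a chain. Their *distance* is the length of a shortest chain, and the *diameter* $L$ is the largest distance. A common comparator gives $L\le2$.

For $s>0$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^p$, with $\lceil s\rceil-1$ bounded derivatives and Hölder exponent $s-\lceil s\rceil+1$. Let $\|\cdot\|_0$ be the supremum norm, and put $\bar s=\min(s,1)$. We impose four conditions.

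- **(C1)** The studies are independent. In study $j$, $T$ is uniform on $\mathcal A_j$ and independent of $X$, and $|R|\le1$.
- **(C2)** The covariate densities $f_j$ of the studies, and $f_0$ of the target population, lie in $[1/\kappa,\kappa]$ on $[0,1]^p$ for a fixed $\kappa>1$. They are otherwise unknown.
- **(C3)** In study $j$, $\mathbb E(R\mid X=x,T=a)=\mu_j(x)+Q_a(x)$. The main effects $\mu_j$ are arbitrary, and $\|Q_a\|_s\le1$.
- **(C4)** A known countable class $\mathcal D$ of rules $d:[0,1]^p\to\mathcal A$ contains the constant rules, and the sets $\{x:d(x)=a\}$ form a VC class. Some $d^*\in\mathcal D$ maximizes $Q_a(x)$ over $a$ at almost every $x$.

Condition (C3) says that conditional contrasts carry over between studies, although outcome levels need not. The regret of a rule is its loss in value,
$$\operatorname{Reg}(d)=\int\{\max_aQ_a(x)-Q_{d(x)}(x)\}f_0(x)\,dx.$$
Our objective is the minimax regret $\mathcal R^*=\inf_{\hat d}\sup\mathbb E\operatorname{Reg}(\hat d)$. The supremum is over (C1)–(C4). The infimum is over all procedures, including randomized ones and those with output outside $\mathcal D$. Constants $c,C>0$ may depend on the network, $p$, $s$, $\kappa$ and $\mathcal D$, but not on the sample sizes.

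### 2.2 Integrative Learning by Chain Matching

For each unordered pair $\{a,b\}$, fix a chain and positive integers $1/H$ and $N$. A patient in study $j_t$ has the pseudo-outcome
$$Y=|\mathcal A_{j_t}|\,R\,(\mathbb 1\{T=c_{t-1}\}-\mathbb 1\{T=c_t\}).$$
Its conditional mean is $Q_{c_{t-1}}-Q_{c_t}$, and these means sum along the chain to $Q_a-Q_b$.

To use smoothness above one, take an integer $k_0\ge\max(s-1,0)$ and put $q=(k_0+1)^p$. Place $q$ boxes around the points of a tensor grid in the unit cube, and consider interpolation by polynomials of degree at most $k_0$ in each coordinate. Make the boxes so small that, for any choice of one node per box, the Lagrange basis and its gradients are uniformly bounded. If $s\le1$, we may instead take $q=0$.

**Algorithm 1 (chain matching).**

1. Draw independent $n_j'\sim\text{Poisson}(n_j/2)$ and keep the first $n_j'$ patients of study $j$. If $n_j'>n_j$ for a study in use, return any rule.
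2. For the pair $\{a,b\}$, divide $[0,1]^p$ into blocks of side $H$ and each block into $N^p$ equal cells. Rescale the boxes to each block. A block is *usable* if all of the following hold:
   - every study of the chain has at least $q+1$ patients in it;
   - in each study, the $k$th of these patients lies in the $k$th box, for $k\le q$;
   - the $(q+1)$th patients of the $\ell$ studies lie in one common cell.
3. In a usable block $B$, let $(X_t,Y_t)$ belong to the $(q+1)$th patient of study $j_t$. Let $P_t$ interpolate the pseudo-outcomes of the first $q$, with $P_t=0$ if $q=0$. Set
$$X_B=X_1,\qquad Z_B=\sum_{t=1}^\ell\{Y_t+P_t(X_1)-P_t(X_t)\}.$$
4. With $I=H^{-p}N^{-p(\ell-1)}\prod_t\min(1,n_{j_t}H^p)^{q+1}$, define
$$\hat G_{ab}(A)=I^{-1}\sum_{B\text{ usable}}Z_B\mathbb 1\{X_B\in A\},\qquad\hat G_{ba}=-\hat G_{ab}.$$
5. Put $\hat G(d,d')=\sum_{a\ne b}\hat G_{ab}(\{d=a,\,d'=b\})$. Return a rule $\hat d\in\mathcal D$ maximizing $\min_{d'\in\mathcal D}\hat G(d,d')$.

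Each $\hat G_{ab}$ integrates $Q_a-Q_b$ against an unknown positive weight that depends on the pair. The comparisons therefore do not come from one value function. The Bayes rule still wins every comparison in expectation, which is why step 5 is a tournament in the sense of Birgé (1983).

## 3 Theoretical Results

For real $m\ge1$, define
$$\alpha(m)=\frac{sm+\bar s}{pm+2\bar s}.$$
When $0<s<p/2$, this is below $1/2$ and decreases strictly to $s/p$ as $m\to\infty$.

**Theorem 1.** *Assume (C1)–(C4) with $s\ge0$, and $n\le n_j\le C_0n$ for a fixed $C_0$.*

*(i) If $L=1$ or $s\ge p/2$, then $cn^{-1/2}\le\mathcal R^*\le Cn^{-1/2}$.*

*(ii) If $L\ge2$ and $s<p/2$, then for every $\delta>0$,*
$$c_\delta\,n^{-\alpha(m_0)-\delta}\le\mathcal R^*\le Cn^{-\alpha(L-1)},\qquad m_0=\max\Big\{\frac L2,\ \frac{2(L-1)}{\max(s,2)}\Big\}.$$
*In particular, the minimax exponent is $\alpha(L-1)$ whenever $s\le2$ or $L=2$. If $s\le1$, the lower bound holds with $\delta=0$.*

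*Algorithm 1 attains the upper bounds. The lower bounds hold even if $f_0$ is known and the optimal rule is constant.*

Theorem 1 locates the threshold for root-$n$ learning at $s=p/2$ in every incomplete network. The exponent is undetermined only when both $L\ge3$ and $2<s<p/2$. In that range it lies between $\alpha(L-1)$ and $\alpha(L/2)$.

**Corollary 1.** *Let $s=0$ and $n\le n_j\le C_0n$. If $L=1$, then $\mathcal R^*\asymp n^{-1/2}$. If $L\ge2$, then $\mathcal R^*\ge c$ for every $n$. However, if the study densities are known, or are all equal, regret $Cn^{-1/2}$ is attainable in every connected network.*

Thus the loss arises only when indirect comparison and unknown population differences occur together. The next result shows that the smoothness need not be known.

**Corollary 2.** *Under the assumptions of Theorem 1, let $L\ge2$ and $n\ge3$. One procedure, using only an upper bound on $s$ and the other model constants, satisfies*
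$$\mathbb E\operatorname{Reg}(\hat d)\le C(\log n)^{1/2}\,n^{-\min\{1/2,\,\alpha(L-1)\}}.$$

Finally, we allow arbitrary study sizes. Identify a chain $\gamma$ with its set of studies, and define
$$\varepsilon_\gamma=\max_{\emptyset\ne S\subset\gamma}\Big(\prod_{j\in S}n_j\Big)^{-s/\{2s+(|S|-1)p\}},\qquad\varepsilon_*=\max_{a\ne b}\ \min_{\gamma\text{ from }a\text{ to }b}\varepsilon_\gamma.$$

**Theorem 2.** *Assume (C1)–(C4) with $0<s\le1$. For all sample sizes and every $\delta>0$,*
$$c_\delta\,\varepsilon_*^{1+\delta}\le\mathcal R^*\le C\varepsilon_*.$$

Here products of sample sizes along a chain replace the classical sum of variances. The upper bounds in both theorems remain valid without $d^*\in\mathcal D$, after adding $C\inf_{d\in\mathcal D}\operatorname{Reg}(d)$.

## 4 Implications for Trial Networks

Table 1 converts Theorem 1 into sample sizes. Its last column is the standard guarantee from estimating each contrast by nonparametric regression and adding the estimates.

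**Table 1.** Exponent $k$ such that about $\varepsilon^{-k}$ patients per study give regret $\varepsilon$, for $p=10$.

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L\to\infty$ | Regression |
|---|---|---|---|---|---|---|
| $s=1$ | 2 | 6 | 22/3 | 8 | 10 | 12 |
| $s=2$ | 2 | 4 | 22/5 | 32/7 | 5 | 7 |

For two studies with a common comparator, $n_1\le n_2$ and $0<s\le1$, Theorem 2 gives
$$\varepsilon_*=\max\{n_1^{-1/2},\,(n_1n_2)^{-s/(2s+p)}\}.$$
At the level of exponents, the indirect comparison is therefore free exactly when $n_2\ge n_1^{p/(2s)}$. If $n_1=n_2=n$ and $s<p/2$, a head-to-head trial of about $n^{4s/(2s+p)}$ patients is as informative for the missing comparison as both trials together. The classical calculation for average effects gives $n/2$.

## 5 Discussion

We have shown that the geometry of a trial network affects the rate at which an ITR can be learned. The main unresolved case is $L\ge3$ with $2<s<p/2$. We conjecture that $\alpha(L-1)$ is also optimal there, but have not proved it. Our construction uses only two links of the chain near each point, which appears wasteful when every trial has several patients there.

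The results are worst-case statements over irregular densities, for a fixed network. Smoothness of the densities or a margin condition could improve the rates. We have not addressed the computation of the tournament, for which a convex surrogate would be useful.

## Appendix A: Proofs of the Upper Bounds

We analyze the algorithm as if further patients were always available in step 1. Regret is bounded and $\Pr(n_j'>n_j)\le2/n_j$, so this changes the expected regret by at most $C\sum n_j^{-1}$, summed over the studies used. That term is dominated by every bound below.

**Lemma 1.** *Put $\beta=H^sN^{-\bar s}$ if $\ell\ge2$, and $\beta=0$ if $\ell=1$. There is a function $c\le w_{ab}\le C$ such that*
$$\mathbb E\sup_A\Big|\hat G_{ab}(A)-\int_Aw_{ab}(Q_a-Q_b)\Big|\le C(\beta+I^{-1/2}),$$
*where $A$ ranges over the sets $\{d=a,\,d'=b\}$ with $d,d'\in\mathcal D$.*

*Proof.* Poisson sampling makes the blocks independent. Study $j$ has at least $q+1$ patients in a block with probability of order $\min(1,n_jH^p)^{q+1}$. Given the count, the patients are independent. Each falls in a given box with probability of order one, and in a given cell with probability of order $N^{-p}$. By (C2), the points $X_B$ of usable blocks thus have intensity $Iw_{ab}(x)$ with $c\le w_{ab}\le C$.

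Let $g_t=Q_{c_{t-1}}-Q_{c_t}$, and let $\tilde g_t$ be its interpolant at the nodes of study $j_t$, or zero if $q=0$. Given the covariates, the mean of $Z_B$ is
$$(Q_a-Q_b)(X_B)+\sum_{t\ge2}\{(g_t-\tilde g_t)(X_t)-(g_t-\tilde g_t)(X_1)\}.$$
Subtracting from $g_t$ its Taylor polynomial at the block center leaves these differences unchanged. The remainder is $O(H^s)$ and varies by $O(H^sN^{-\bar s})$ within a cell. Its interpolant varies by $O(H^s/N)$. Hence the bias of $\hat G_{ab}(A)$ is at most $C\beta$.

Finally, $|Z_B|\le C$ and the sets $A$ form a VC class. Symmetrize over blocks and apply the VC entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Given $V$ usable blocks, the expected supremum of the symmetrized sum is at most $C\sqrt V$. Since $\mathbb EV\le CI$, the lemma follows. ∎

**The tournament.** Set $w_{ba}=w_{ab}$ and $w_{aa}=1$, and define
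$$G(d,d')=\int w_{d(x)d'(x)}(x)\{Q_{d(x)}(x)-Q_{d'(x)}(x)\}\,dx,\qquad E=\sup_{d,d'}|\hat G-G|.$$
The bracket is the pointwise loss of $d'$ minus that of $d$, and both losses are nonnegative. Therefore
$$G(d,d')\ge c\operatorname{Reg}(d')-C\operatorname{Reg}(d).\tag{1}$$
For any $d_0\in\mathcal D$,
$$\hat G(\hat d,d_0)\ge\min_{d'}\hat G(d_0,d')\ge-C\operatorname{Reg}(d_0)-E.$$
Antisymmetry and (1) give
$$\operatorname{Reg}(\hat d)\le C\{\operatorname{Reg}(d_0)+E\}.\tag{2}$$
Under (C4) we take $d_0=d^*$.

**Upper bounds in Theorem 1.** Use shortest chains and $1/H=\lceil n^{1/p}\rceil$. Then $\beta\le n^{-s/p}N^{-\bar s}$ and $I\ge cnN^{-p(L-1)}$. In case (i), take $N=1$. In case (ii), take
$$N=\lceil n^{(p-2s)/[p\{p(L-1)+2\bar s\}]}\rceil,\tag{3}$$
which makes both $\beta$ and $I^{-1/2}$ at most $Cn^{-\alpha(L-1)}$. Apply Lemma 1 and (2). ∎

**Upper bound in Theorem 2.** For each pair use a chain $\gamma$ minimizing $\varepsilon_\gamma$, and let $n_\gamma$ be its smallest study size. Take $q=0$, $N=1$ and $1/H=\lceil\max(\varepsilon_\gamma^{-1/s},n_\gamma^{1/p})\rceil$. Then $\beta\le\varepsilon_\gamma$.

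If the second term attains the maximum, then $I\asymp n_\gamma\ge\varepsilon_\gamma^{-2}$. Otherwise, $S=\{j\in\gamma:n_j\varepsilon_\gamma^{p/s}\le1\}$ is nonempty, and the definition of $\varepsilon_\gamma$ gives
$$I\asymp\varepsilon_\gamma^{(|S|-1)p/s}\prod_{j\in S}n_j\ge\varepsilon_\gamma^{-2}.$$
Apply Lemma 1 and (2). ∎

**Proof of Corollary 1.** The first two claims are Theorem 1 with $s=0$. If all densities equal $f$, replace $\hat G_{ab}(A)$ by the sum, along the chain, of the within-study averages of $Y\mathbb 1\{X\in A\}$. This is unbiased with $w_{ab}=f$. If the densities are known, also divide $Y$ by $f_j(X)$, so that $w_{ab}=1$. In both cases $\mathbb EE\le Cn^{-1/2}$, and (2) applies. ∎

**Proof of Corollary 2.** Choose $k_0$ from the upper bound on $s$, and take $1/H=\lceil n^{1/p}\rceil$. For each power of two $N$ with $\eta_N=\{N^{p(L-1)}\log n/n\}^{1/2}\le1$, let
$$\mathcal D_N=\{d\in\mathcal D:\min_{d'}\hat G_N(d,d')\ge-C_1\eta_N\}.$$
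Return a member of $\bigcap_{N'\ge N}\mathcal D_{N'}$ for the smallest $N$ that makes this set nonempty, or any rule if there is none.

Talagrand's inequality for independent summands (Klein and Rio, 2005) applies with summands bounded by $C/I$ and total variance at most $C/I$. It bounds each centered supremum by $C\{(x/I)^{1/2}+x/I\}$ with probability $1-e^{-x}$, for $x\ge1$. With probability at least $1-C/n$, all these suprema are therefore at most $C\eta_N$.

Let $N^\circ$ be the least power of two that is at least (3), or $1$ if $s\ge p/2$. Then $\eta_{N^\circ}$ is at most a constant times the claimed bound, which is trivial if $\eta_{N^\circ}>1$. For $N\ge N^\circ$ the bias is at most $C\eta_N$, so $d^*\in\mathcal D_N$ when $C_1$ is large. Hence $\hat d\in\mathcal D_{N^\circ}$, and (1) gives $\operatorname{Reg}(\hat d)\le C\eta_{N^\circ}$. ∎

## Appendix B: Proofs of the Lower Bounds

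Fix $a\ne b$, and let $f_0=1$. Take $R\in\{-1,1\}$ and $\mu_j=-|\mathcal A_j|^{-1}\sum_{c\in\mathcal A_j}Q_c$. The outcome law in a study then depends only on contrasts among its arms.

Put $Q_a^0=Q_b^0=0$, and $Q_c^0=-1/8$ for other $c$. Every $Q$ below is within $1/32$ of $Q^0$. Thus conditional outcome means lie in $[-1/2,1/2]$, and any treatment other than $a$ or $b$ loses at least $1/16$.

### B.1 The parametric bound

**Lemma 2.** *Let $n_*$ be the smallest integer such that the studies with $n_j>n_*$ fail to connect all treatments. Then $\mathcal R^*\ge cn_*^{-1/2}$.*

*Proof.* Choose $a,b$ not connected by these studies, and let $e$ indicate the treatments that they connect to $a$, including $a$. Take uniform densities and $Q=Q^0\pm\eta n_*^{-1/2}e$. Only studies with $n_j\le n_*$ distinguish the two signs, so the Kullback–Leibler divergence is at most $CJ\eta^2$. For small $\eta$, the total variation distance is at most $1/2$. At each $x$, any procedure therefore errs with average probability at least $1/4$, and each error loses at least $\eta n_*^{-1/2}$. ∎

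This proves the lower bound in Theorem 1(i). It also lets us assume that $n$ is large in Theorem 1(ii).

### B.2 Hiding a treatment difference

Fix $h$ with $1/h$ an integer, fix $r\in(0,1]$, and put $\varepsilon=h^sr$. Declare some studies *frozen* and the others *active*. Let $\Omega=\{\text{active studies}\}\times[0,1]^p$. Let $\lambda$ be the measure on $\Omega$ that is uniform on each $\{j\}\times[0,1]^p$, with mass $\lambda_j=n_jh^p$.

A *perturbation* is a vector $u=(u_c)_{c\in\mathcal A}$ of functions on $[0,1]^p$ whose entries agree across the arms of each frozen study. Its norm is $\max_c\|u_c\|_s$, and it is *null* if $u_a=u_b$. Fix a constant perturbation $e$ with entries in $\{0,1\}$, $e_a=1$ and $e_b=0$.

Write $\xi=(\xi_1,\dots,\xi_k)\in\Omega^k$, with $\xi_i=(j_i,z_i)$. A *product function* has the form $\prod_ig_i(\xi_i)$ with $|g_i|\le1$. Let $U$ map $\Omega^k$ to null perturbations.

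- $U$ has *cost* at most $B$ if $U(\xi)=\int g_\omega(\xi)u_\omega\,\pi(d\omega)$. Here the $g_\omega$ are product functions, the $u_\omega$ are null with norm at most one, and $\pi$ is a signed measure of total variation at most $B$.
- $U$ *hides $e$ outside* $W\subset\Omega^k$ if some $\chi:\Omega^k\to[0,1]$, equal to one outside $W$, has the following property. For all $\xi$ and $i$, the number $U_c(\xi)(z_i)-\chi(\xi)e_c$ is the same for all $c\in\mathcal A_{j_i}$.

**Lemma 3.** *Fix $M$ and $B$. Suppose that for each $1\le k\le M$, a map $U_k$ of cost at most $B/r$ hides $e$ outside $W_k$. There are $c_1,c_2>0$, depending only on $M$, $B$ and the model constants, such that $\mathcal R^*\ge c_2\varepsilon$ whenever $\varepsilon\le c_1$, $\lambda(\Omega)\le1$ and*
$$h^{-p}\Big\{\varepsilon^2\sum_{k\le M}\lambda^k(W_k)+\lambda(\Omega)^{M+1}\Big\}\le c_1.\tag{4}$$

*Proof.* **Step 1: local parameters.** Divide $[0,1]^p$ into cubes of side $h$, each with rescaled coordinate $z$. Fix a smooth nonzero $\psi$ with values in $[0,1]$ and support inside the open unit cube.

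A local parameter $\theta=(f,u)$ consists of $f:\Omega\to[\kappa^{-1/2},\kappa^{1/2}]$ and a perturbation of norm at most one. On its cube, it gives active study $j$ the unnormalized density $f(j,z)$ and sets
$$Q_c=Q_c^0+\eta h^s\psi(z)u_c(z).$$
Frozen studies have uniform density. For a small constant $\eta$, any assignment of local parameters to cubes satisfies (C1)–(C3) once the densities are normalized. The law of a frozen study does not depend on the assignment. Put $\theta_\pm=(1,\pm re)$.

For $k$ observations $o_i=(\xi_i,T_i,R_i)$ in a cube, define
$$\Lambda_k(u)=\prod_{i\le k}\{1+R_i\,\mathbb E_u(R\mid\xi_i,T_i)\}.$$
This is symmetric in the observations and is a polynomial of degree at most $k$ in $u$. The hiding property gives
$$\Lambda_k\{\pm rU_k(\xi)\}=\Lambda_k\{\pm r\chi_k(\xi)e\}.\tag{5}$$

**Step 2: a signed mixture of null parameters.** We twice use an elementary fact. Each coefficient of a polynomial of bounded degree is a fixed linear combination of its values on a fixed finite grid, and the grid can be placed in any prescribed open box.

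Write $\Lambda_k(u)=\sum_{l\le k}F_l(u,\dots,u)$, with $F_l$ symmetric and $l$-linear, and insert the representation of $\pm rU_k$. The quantity $l!F_l(u_1,\dots,u_l)$ is the coefficient of $\tau_1\cdots\tau_l$ in $\Lambda_k(\sum\tau_iu_i)$. Extract it using a grid with $|\tau_i|\le1/M$. Products of product functions are product functions, so
$$\Lambda_k(rU_k)-\Lambda_k(-rU_k)=\int g_\omega(\xi)\Lambda_k(u_\omega)\,\pi_k(d\omega).\tag{6}$$
Here the $g_\omega$ are product functions, the $u_\omega$ are null with norm at most one, and $\|\pi_k\|\le C$.

For $g_\omega=g_1\otimes\dots\otimes g_k$, consider $f=\tau_0+\sum_{i=1}^k\tau_ig_i$ with $\tau$ near $(1,0,\dots,0)$. The tensor $f^{\otimes k'}$ is homogeneous of degree $k'$ in $\tau$. Its coefficient of $\tau_1\cdots\tau_k$ is $k!\operatorname{Sym}(g_\omega)$ if $k'=k$, and zero otherwise. Here $\operatorname{Sym}$ averages over permutations of the observations.

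Apply this extraction in (6), with one grid for all $k'\le M$, and sum over $k$. We obtain a signed measure $\nu$ on local parameters with null $u$. It has $\|\nu\|\le C$, total mass zero (the case $k'=0$), and
$$\int f^{\otimes k}\Lambda_k(u)\,d\nu=\operatorname{Sym}\{\Lambda_k(rU_k)-\Lambda_k(-rU_k)\},\qquad1\le k\le M.$$
Let $\Delta=\delta_{\theta_+}-\delta_{\theta_-}-\nu$. By (5),
$$\Big|\int f^{\otimes k}\Lambda_k(u)\,d\Delta\Big|\le C\varepsilon\operatorname{Sym}\mathbb 1_{W_k},\qquad1\le k\le M.\tag{7}$$
Write $\nu=\nu^+-\nu^-$, and let $A-1\le C$ be the common mass of the two parts. Define the priors
$$\Pi_+=(\delta_{\theta_+}+\nu^-)/A,\qquad\Pi_-=(\delta_{\theta_-}+\nu^+)/A.$$
Their difference is $\Delta/A$.

**Step 3: distance in a Poisson experiment.** Let the covariates of study $j$ form a Poisson process with intensity $C_2n_j$ times its unnormalized density. Choose $C_2$ so that, with probability at least $7/8$, every study has at least $n_j$ points.

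In one cube, let $\lambda_0$ be the intensity of the active observations under $\theta_-$. Let $\phi_\theta=f\Lambda_1(u)/\Lambda_1(-re)\le C$ be the intensity ratio, and let $\mathcal L_\theta$ be the likelihood ratio. The identity
$$\mathbb E_{\theta_-}\mathcal L_\theta\mathcal L_{\theta'}=\exp\int(\phi_\theta-1)(\phi_{\theta'}-1)\,d\lambda_0$$
gives
$$\mathbb E_{\theta_-}\Big(\int\mathcal L_\theta\,d\Delta\Big)^2=\sum_{k\ge1}\frac1{k!}\Big\|\int(\phi_\theta-1)^{\otimes k}d\Delta\Big\|^2_{L^2(\lambda_0^k)}.\tag{8}$$
For $k\le M$, expand the tensor product over subsets of coordinates and use (7). Since $\lambda(\Omega)\le1$, these terms total at most $C\varepsilon^2\sum_{l\le M}\lambda^l(W_l)$. The terms with $k>M$ total at most $C\lambda(\Omega)^{M+1}$.

The mixture under $\Pi_-$ has likelihood ratio at least $1/A$. Hence (8) also bounds the chi-squared divergence between the two mixtures in one cube. Now draw the cubes' parameters independently. By (4), with $c_1$ small, the product mixtures are within total variation $1/8$.

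**Step 4: regret.** Draw a fair sign $\sigma$, and then draw the local parameters independently from $\Pi_\sigma$. Treatment $a$ is optimal everywhere if $\sigma=+$, and $b$ is optimal everywhere if $\sigma=-$. Thus (C4) holds.

Call a cube *marked* if it receives $\theta_\sigma$, which has probability $1/A$. In a marked cube, a wrong choice loses at least $\eta\varepsilon\psi(z)$.

Condition on one given cube being marked. Within that cube, the laws for the two signs are at total variation distance at most $C\varepsilon\le1/8$. The full Poisson laws are therefore within $1/4$. Selecting $n_j$ points at random from each study produces the actual experiment, except with probability $1/8$ under each sign. The actual conditional laws are thus within $1/2$.

At each $x$ in this cube, any procedure errs with conditional probability at least $1/4$. Integrating over $x$ gives Bayes regret at least $\eta\varepsilon\int\psi/(4A)$. ∎

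### B.3 Lower bounds for $s\le1$

Let $e$ indicate the treatments connected to $a$ through frozen studies, including $a$. Suppose that $e_b=0$. For $\xi\in\Omega^k$, let $e^\xi$ indicate the treatments connected to $a$ through the frozen studies and the studies appearing in $\xi$.

If $e_b^\xi=0$, put $U_k=e-e^\xi$ and $\chi_k=1$. Otherwise, put $U_k=0$ and $\chi_k=0$. The map $U_k$ is null and depends only on the study labels, so its cost is at most $J^k$. It hides $e$ outside the set $W_k$ of configurations containing all active studies of some chain from $a$ to $b$. If $\lambda(\Omega)\le1$, then
$$\lambda^k(W_k)\le C\sum_{\gamma}\prod_{j\in\gamma,\ j\text{ active}}\lambda_j.\tag{9}$$

**Theorem 1(ii) for $s\le1$.** Take $a,b$ at distance $L$, and freeze nothing. By (9), the first term in (4) is at most $Cr^2n^Lh^{2s+(L-1)p}$.

For $s>0$, take $r=1$, and take $h$ to be a small constant multiple of $n^{-L/\{2s+(L-1)p\}}$, rounded so that $1/h$ is an integer. Because $p>2s$, the mass $\lambda(\Omega)$ is bounded by a constant times a negative power of $n$. Fix $M$ so large that the second term in (4) tends to zero. Then choose the small constant so that (4) holds. Lemma 3 gives $\mathcal R^*\ge cn^{-\alpha(L-1)}$.

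For $s=0$, take $M=1$ and $r$ a small constant, and let $h\to0$ with $n$ fixed. ∎

**Theorem 2.** The studies with $n_j\ge n_*$ connect all treatments, so $\varepsilon_*\le n_*^{-\min(1/2,\,s/p)}$. Lemma 2 therefore settles the case $p\le2s$, and also the case in which $\varepsilon_*$ is bounded away from zero.

Otherwise, choose $a,b$ attaining $\varepsilon_*$. Take $r=1$ and $1/h=\lceil\varepsilon_*^{-(1+\delta)/s}\rceil$. Freeze the studies with $\lambda_j>\vartheta=\varepsilon_*^{\delta/J}$.

Every chain $\gamma$ from $a$ to $b$ has $\varepsilon_\gamma\ge\varepsilon_*$. It therefore contains a nonempty set $S$ with
$$\varepsilon^2h^{-p}\prod_{j\in S}\lambda_j=\varepsilon^{2+(|S|-1)p/s}\prod_{j\in S}n_j\le(\varepsilon/\varepsilon_*)^2\le\varepsilon_*^{2\delta}.$$
Active factors are at most one and frozen factors exceed $\vartheta$. Hence
$$\varepsilon^2h^{-p}\prod_{j\in\gamma,\ j\text{ active}}\lambda_j\le\vartheta^{-J}\varepsilon_*^{2\delta}=\varepsilon_*^\delta.$$
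Since $\varepsilon^2h^{-p}\ge1$, every such chain has an active study. This verifies $e_b=0$.

Also $\lambda(\Omega)\le J\vartheta$. For $M$ large and $\varepsilon_*$ small, (9) gives (4), and Lemma 3 yields $\mathcal R^*\ge c_\delta\varepsilon_*^{1+\delta}$. ∎

### B.4 Lower bounds for $s>1$

Take $a,b$ at distance $L\ge2$, and freeze nothing. For $t=1,\dots,L$, let $v^t$ indicate the treatments at distance less than $t$ from $a$. Put $e=v^1$. Each $e-v^t$ is null.

The distances from $a$ of the arms of one study differ by at most one. Thus at most one $v^t$ is nonconstant on these arms. We call that $t$ the *level* of the study and of its patients. Patients without a level impose no hiding constraint, so we omit them.

Fix the study labels of a configuration $z_1,\dots,z_k$ with $k\le M$, and a small number $r_0$. For an index $i$, a radius $0<\rho\le2\sqrt p$ and levels $t\ne t'$, put
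$$K_i(\rho,t,t')=\rho^{-s}\max_F\prod_{\{y,y'\}\in F}\frac\rho{|y-y'|}.$$
The maximum is over forests, including the empty forest, whose edges join points of level $t$ to points of level $t'$ in the open ball $B(z_i,\rho)$.

Say that $i$ *fails* if $K_i(\rho,t,t')>1/r_0$ for all $\rho,t,t'$. A configuration is *regular* if no index fails and all pairwise distances are at least $r_0^L$.

**Lemma 4.** *There is a map of cost at most $Cr_0^{-1}\{\log(1/r_0)\}^{M^2}$ that hides $e$ outside the irregular configurations.*

*Proof.* **Step 1: localization.** Choose a smooth nonnegative $\varphi$, supported on $1/2\le|x|\le2$, with $\sum_{m\in\mathbb Z}\varphi(2^mx)=1$ for $x\ne0$. A *type* assigns an integer $m_{il}$ to each pair of indices. Its cutoff is $\prod_{i<l}\varphi\{2^{m_{il}}(z_i-z_l)\}$.

Keep the types whose cutoff is positive at some regular configuration, and let $\chi$ be the sum of their cutoffs. There are at most $C\{\log(1/r_0)\}^{M^2}$ such types. Moreover $0\le\chi\le1$, and $\chi=1$ on regular configurations.

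For each retained type, fix one such regular configuration as a reference. Throughout the support of the cutoff, pairwise distances are within a factor four of their reference values. Use the reference to choose $\rho_i,t_i,t_i'$ with $K_i\le1/r_0$. Let $S_i$ and $S_i'$ be the points of levels $t_i$ and $t_i'$ whose reference positions lie in the corresponding ball.

**Step 2: separating two levels.** We construct a polynomial $P[S,S']$ equal to zero on $S$ and one on $S'$. It is $1$ if $S$ is empty, and $0$ if only $S'$ is empty. Otherwise, choose $y\in S$ and $y'\in S'$ by index, and put
$$l(z)=\frac{\langle z-y,y'-y\rangle}{|y'-y|^2},\qquad P[S,S']=l\,P[S\setminus y,S']+(1-l)P[S,S'\setminus y'].$$
The required values follow by induction. Each step deletes an endpoint of the edge it uses. Thus $P$ is a sum of at most $2^k$ products of factors $l$ or $1-l$, and the edges in each product form a forest. Write $P_i=P[S_i,S_i']$.

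**Step 3: gluing.** Relabel so that $\rho_1\ge\rho_2\ge\cdots$. Let $\zeta$ be smooth and supported in the unit ball, with $\zeta(0)=1$. Set
$$\zeta_i(z)=\zeta\{8(z-z_i)/\rho_i\},\qquad\omega_i=\zeta_i\prod_{l<i}(1-\zeta_l).$$
At each design point, $\sum_i\omega_i=1$. For this type, define the null perturbation
$$U^{\rm type}=\sum_i\omega_i\{e-P_iv^{t_i}-(1-P_i)v^{t_i'}\}.$$

Consider a design point at which $\omega_i\ne0$. If its level is $t_i$, it belongs to $S_i$, so $P_i=0$ there. If its level is $t_i'$, it belongs to $S_i'$, so $P_i=1$ there. For any other level, both $v^{t_i}$ and $v^{t_i'}$ are constant on the arms of its study. In every case, $U^{\rm type}-e$ is constant on those arms.

Multiply each $U^{\rm type}$ by its cutoff and sum over types. The result hides $e$ with the function $\chi$.

**Step 4: cost.** Suppose that a function of $(z,z_1,\dots,z_k)$ is the Fourier transform of a finite measure $\pi$. Define its $\rho$-norm to be $\int(1+\rho|\omega|)^s\,d|\pi|$, where $\omega$ is the frequency dual to $z$. This norm is submultiplicative.

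For a fixed $g\in C_c^\infty$, the function $g\{(z-z_l)/\rho'\}$ has bounded $\rho$-norm whenever $\rho'\ge\rho/8$. The function $g\{2^m(z_l-z_{l'})\}$ has bounded $\rho$-norm for every $m$. Hence the cutoff and $\omega_i$ have bounded $\rho_i$-norm, by the ordering of the radii.

On the support of their product, each linear factor of $P_i$ can be written as
$$l(z)=\rho_i2^m\big\langle g_1\{(z-y)/\rho_i\},\,g_2\{2^m(y'-y)\}\big\rangle.$$
Here $m$ is the integer that the type assigns to $\{y,y'\}$. The fixed functions $g_1,g_2\in C_c^\infty$ satisfy $g_1(x)=x$ for $|x|\le5$, and $g_2(x)=x/|x|^2$ for $1/2\le|x|\le2$.

This expression for $l$, and the corresponding one for $1-l$, have $\rho_i$-norm at most $C\rho_i/|y-y'|$, with the distance taken in the reference. The product of the cutoff, $\omega_i$ and $P_i$ therefore has $\rho_i$-norm at most $C\rho_i^sK_i$. Its norm with $\rho=1$ is at most $CK_i\le C/r_0$. The same bound holds without the factor $P_i$.

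Finally, $\|e^{\mathrm i\langle\omega,\cdot\rangle}\|_s\le C(1+|\omega|)^s$. Splitting the Fourier exponentials into real and imaginary parts gives a representation of cost $C/r_0$. Sum over the types and the study labels. ∎

**Lemma 5.** *Fix $0<p'<p$ and the study labels. Independent uniform points form an irregular configuration with probability at most $Cr_0^{p'm_0}$.*

*Proof.* A pairwise distance below $r_0^L$ has probability at most $Cr_0^{pL}$. It remains to bound the probability that a given index $i$ fails.

For any fixed forest $F$, integrating out its leaves one at a time shows that $\mathbb E\prod_F|y-y'|^{-p'}\le C$. By Markov's inequality,
$$\Pr\Big(\prod_F|y-y'|\le x\Big)\le Cx^{p'}.\tag{10}$$

*First bound.* Take $\rho=2\sqrt p$. If $i$ fails, then every pair of levels supports a forest whose edge lengths have product at most $Cr_0$. Each of these events has probability at most $Cr_0^{p'}$.

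Apply this to the $L$ pairs $(1,2),(2,3),\dots,(L,1)$. Finner's (1992) inequality states that if each of several independent variables enters at most two events, then $\Pr(\bigcap E_t)\le\prod\Pr(E_t)^{1/2}$. It gives the bound $Cr_0^{p'L/2}$.

*Second bound.* Put $s'=\max(s,2)$ and $\rho_0=r_0^{1/s'}$. Then $\rho^{-s}\le1/r_0$ for $\rho\in[\rho_0,1]$. If $i$ fails, every level must therefore have a point in $B(z_i,\rho_0)$.

Let $y_t$ be the point of level $t$ nearest to $z_i$. Let $d_t$ be the distance from $z_i$ to the second nearest, truncated to $[\rho_0,1]$, with $d_t=1$ if there is none. Choose $t_0$ maximizing $d_t$. We claim that
$$|y_t-y_{t_0}|\le2\rho_0^2/d_t\qquad(t\ne t_0).$$
If $d_t=\rho_0$, this is the triangle inequality. Otherwise, $y_t$ and $y_{t_0}$ are the only points of their levels in $B(z_i,d_t)$. Failure of $i$ then gives
$$|y_t-y_{t_0}|<r_0d_t^{1-s}\le\rho_0^{s'}d_t^{1-s'}\le\rho_0^2/d_t.$$

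If $d_t<1$, level $t$ also has a second point within $2d_t$ of $y_{t_0}$. Thus every level $t\ne t_0$ has one or two points whose distances to $y_{t_0}$ have product at most $4\rho_0^2$.

Take a union bound over the index of $y_{t_0}$, and condition on that point. The $L-1$ remaining events are independent. The argument for (10) bounds each by $C\rho_0^{2p'}$. Their intersection has probability at most $Cr_0^{2p'(L-1)/s'}$.

The better of the two bounds has exponent $p'm_0$. ∎

**Completion of Theorem 1(ii).** Fix a small $\delta'>0$ and put $p'=p-\delta'$. Choose
$$1/h=\lceil n^{(1+\delta')/p}\rceil,\qquad r_0=n^{-\delta'-(p-2s)/\{p(2+p'm_0)\}}.$$
Then $\lambda(\Omega)\le Cn^{-\delta'}$. Fix $M$ so large that $h^{-p}\lambda(\Omega)^{M+1}\to0$, and set $r=r_0\{\log(1/r_0)\}^{-M^2}$.

Lemma 4 supplies maps of cost at most $C/r$. Since $h^{-p}\lambda(\Omega)\le Cn$ and $\varepsilon\le n^{-s/p}r_0$, Lemma 5 gives
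$$h^{-p}\varepsilon^2\sum_{k\le M}\lambda^k(W_k)\le Cn^{1-2s/p}r_0^{2+p'm_0}\to0.$$
Lemma 3 now yields $\mathcal R^*\ge ch^sr$ for large $n$. As $\delta'\to0$, the exponent of this bound tends to
$$\frac sp+\frac{p-2s}{p(2+pm_0)}=\alpha(m_0).$$
This completes the proof. ∎
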